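# Provable Elimination of Critical Slowing Down in Multigrid Monte Carlo for Non-Gaussian Gradient Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Multigrid Monte Carlo (MGMC) supplements single-site updates of a lattice field with collective updates on coarser grids. Goodman and Sokal introduced it in 1986 and showed that it removes critical slowing down for Gaussian fields. Their analysis and its successors require a linear chain. For interacting massless fields, the evidence has been numerical or heuristic.

We prove that one MGMC V-cycle contracts KL-divergence by a factor independent of the lattice size, the mass and the number of levels. The result holds in every dimension, for all uniformly convex nearest-neighbor gradient fields whose potentials have bounded, Hölder continuous second derivatives. With Langevin updates in place of heat-bath updates, a log-Sobolev inequality can replace convexity. The proof treats the cycle as a cyclic block sampler and bounds the Fisher information of its output by the entropy dissipated over the whole cycle.

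## 1 Introduction

Local Monte Carlo algorithms slow down when a field has long-range correlations. For a massless Gaussian field in a box of side $L$, the single-site heat bath needs order $L^2$ sweeps to decorrelate. Relaxation methods for elliptic equations have the same defect, and multigrid methods cure it. Goodman & Sokal (1986; 1989) carried this remedy over to sampling. They showed that for Gaussian targets MGMC converges at the rate of deterministic multigrid, so its autocorrelation time stays bounded as $L\to\infty$.

However, MGMC was designed for interacting fields, and its rigorous theory has remained Gaussian (Kazashi et al., 2024). To our knowledge, no size-independent convergence rate has been proved for a non-Gaussian massless field. There are two obstacles. The chain no longer has an iteration matrix. In addition, the Hessian of the energy is a random elliptic operator whose coefficients are rough on the lattice scale and change after every update.

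In this work, we settle the question for uniformly convex gradient fields, the standard non-Gaussian counterpart of the free field. Our starting point is the treatment of hybrid analog samplers by Burns et al. (2025). They model large-neighborhood search as a cycle of block Langevin diffusions, and use the chain rule to account for KL-divergence over a complete cycle under a log-Sobolev inequality (LSI). We apply this viewpoint to neighborhoods of every length scale at once. The paper makes three contributions:

1. Heat-bath MGMC contracts KL-divergence at a size-independent rate for uniformly convex gradient fields (Theorem 1). Consequently all autocorrelation times are bounded, and sampling takes nearly linear time.
2. With Langevin updates, the same conclusion holds under an LSI (Theorem 2). This covers a class of non-convex potentials (Proposition 1).
3. We prove a nonlinear strengthened Cauchy–Schwarz inequality that needs no spatial regularity (Lemma 1). It removes the dependence on the number of levels.

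## 2 Background

### 2.1 Related Works

The closest results are those of Goodman & Sokal (1989) and Kazashi et al. (2024), who obtain grid-independent rates for Gaussian targets. Interacting models have been studied through simulation (Edwards et al., 1991) and approximate acceptance rates (Grabenstein & Pinn, 1993).

Ascolani et al. (2024) prove sharp entropy contraction for the *random-scan* Gibbs sampler under strong log-concavity. In a stable wavelet basis, their theorem offers another route to fast sampling of convex gradient fields. It does not cover the multigrid cycle or non-convex potentials. For deterministic scans, the general bounds of Gaitonde & Mossel (2024) and Goyal et al. (2025) lose powers of the number of coordinates. Blanca & Rafid (2026) derive optimal mixing of coordinate scans from approximate tensorization of entropy. In MGMC, by contrast, the update directions are linearly dependent, and a coarse direction interacts with a positive fraction of all the others.

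From Burns et al. (2025) we take the block diffusion model and the whole-cycle accounting, which they trace to Beck & Tetruashvili (2013). We do not invoke their cyclic contraction theorem. It is stated for disjoint blocks, and its rate cannot hold for long block times, since it would make one Gibbs sweep exact. Our main task is to control the interaction between blocks.

The outline of our estimate follows subspace correction theory (Xu, 1992). Without regularity assumptions, the classical V-cycle rate is $1-c/J$ for $J$ levels (Bramble et al., 1991). Tai & Xu (2002) treat convex minimization with a nonlinear strengthened Cauchy–Schwarz inequality as a hypothesis. We also borrow the following tools:

- Lemma 3 is a lattice version of a known stable decomposition (Bramble et al., 1990; Oswald, 1994).
- Lemma 5 adapts the Carleson embedding argument for paraproducts (cf. Bony, 1981).
- Differentiating a conditional expectation and then applying a transport inequality is standard in two-scale proofs of the LSI (Grunewald et al., 2009).
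- The splitting of noise into forward and backward parts goes back to Nelson (1967) and Lyons & Zheng (1988).

### 2.2 Gradient Fields

Let $L=2^J$ with $J\ge1$, let $N=L^d$, and let $\Lambda=\{1,\dots,L-1\}^d$. A field $\phi\in\mathbb R^\Lambda$ is extended by zero to $\mathbb Z^d$. An edge is a pair $e=(x,\alpha)$ with $x\in\bar\Lambda=\{0,\dots,L-1\}^d$ and $1\le\alpha\le d$. We write $\nabla_e\phi=\nabla_\alpha\phi(x)=\phi(x+\mathbf e_\alpha)-\phi(x)$. The target distribution is

$$\pi(d\phi)\propto e^{-H(\phi)}d\phi,\qquad H(\phi)=\sum_eV_e(\nabla_e\phi)+\sum_{x\in\Lambda}U_x(\phi(x)).$$

For $U=0$ this is the massless Ginzburg–Landau $\nabla\phi$ model (Funaki & Spohn, 1997). The potentials may vary from edge to edge, so nonzero boundary values can be absorbed into them.

Let $\|\cdot\|$ be the $\ell^2$ norm over sites or edges. For a mass $m\in[0,1]$, define

$$\|v\|_A^2=\langle v,Av\rangle=\|\nabla v\|^2+m^2\|v\|^2,\qquad \bar m=\max\{m,1/L\}.$$

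The discrete Poincaré inequality $\|v\|\le L\|\nabla v\|$ gives $\bar m\|v\|\le\|v\|_A$. We reserve $\nabla$ for lattice differences and write $D$ for derivatives in $\phi$.

### 2.3 Entropy Inequalities

For $\mu=f\pi$, set

$$\mathrm{KL}(\mu\Vert\pi)=\int\log f\,d\mu,\qquad \mathrm{FI}(\mu\Vert\pi)=\int\langle D\log f,A^{-1}D\log f\rangle\,d\mu .$$

We say that $\pi$ satisfies LSI$(\gamma)$ if $\mathrm{KL}\le\mathrm{FI}/(2\gamma)$ for all $\mu$. The same definition applies with any Euclidean norm in place of $\|\cdot\|_A$. We use four known facts (see Bakry et al., 2014, for the first three).

- **(E1)** A potential with Hessian at least $\gamma$ gives LSI$(\gamma)$.
- **(E2)** LSI$(\gamma)$ implies $W_2^2(\mu,\pi)\le2\,\mathrm{KL}(\mu\Vert\pi)/\gamma$ (Otto & Villani, 2000). It also bounds the variance of every 1-Lipschitz function by $1/\gamma$.
- **(E3)** LSI$(\gamma)$ is preserved under products. Adding a function of oscillation $a$ to the potential reduces $\gamma$ by at most a factor $e^a$.
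- **(E4)** Split the space into two orthogonal components. Suppose the conditional laws of the first satisfy LSI$(\gamma_1)$, the marginal of the second satisfies LSI$(\gamma_2)$, and the mixed Hessian has norm at most $\kappa$. Then the joint law satisfies an LSI with a constant depending only on $\gamma_1,\gamma_2,\kappa$ (Otto & Reznikoff, 2007).

## 3 Main Results

### 3.1 MGMC as Block Sampling

For a level $0\le k<J$ and a node $z\in\Lambda\cap2^k\mathbb Z^d$, define the *hat*

$$\psi_{k,z}(x)=2^{k(1-d/2)}\prod_{\alpha=1}^d\bigl(1-2^{-k}|x_\alpha-z_\alpha|\bigr)_+ .$$

The hats of level $k$ span the space $S_k$ of multilinear interpolants from the grid of spacing $2^k$. Thus $\mathbb R^\Lambda=S_0\supset S_1\supset\cdots$. For $v=\sum_zc_z\psi_{k,z}$, we write $|v|_k^2=\sum_zc_z^2$.

We consider two updates along a hat $\psi$. Both are reversible for $\pi$.

- **Heat bath.** Replace $\phi$ by $\phi+t\psi$, where $t$ has density proportional to $e^{-H(\phi+t\psi)}$.
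- **Langevin.** With $W$ a scalar Brownian motion, run the following diffusion for a fixed time $\lambda>0$:

$$d\phi=\bigl(-\partial_\psi H(\phi)\,dt+\sqrt2\,dW_t\bigr)\psi. \tag{1}$$

> **Algorithm 1: MGMC V-cycle**
>
> 1. For $k=0,1,\dots,J-1$: perform $\nu\ge1$ sweeps over the hats of level $k$, in any fixed order.
> 2. For $k=J-1,\dots,0$: perform $\nu'\ge0$ further sweeps over the hats of level $k$.

With heat-bath updates, this is the Goodman–Sokal algorithm with multilinear interpolation, written in fine-grid variables.

Let $K$ be the largest $k\le J-1$ with $2^k\bar m\le1$, so that $\frac12\le2^K\bar m\le1$. The *descent* is the part of Step 1 that treats levels $0,\dots,K$. A *cycle* is a descent followed by any $\pi$-preserving kernel. V-cycles and W-cycles are both cycles in this sense.

**Assumption 1.** The potentials are $C^2$, and for some $\kappa>0$ and $\theta\in(0,1]$,

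$$|V_e''|\le\kappa,\qquad |V_e''(s)-V_e''(s')|\le\kappa|s-s'|^\theta,\qquad |U_x''|\le\kappa\bar m^2 .$$

**Assumption 2.** $e^{-H}$ is integrable, and $\pi$ satisfies LSI$(\gamma)$ for $\|\cdot\|_A$, with $\gamma>0$.

**Assumption 3.** $V_e''\ge\gamma$ and $U_x''\ge\gamma m^2$, with $\gamma>0$.

By (E1), Assumption 3 implies Assumption 2. Throughout, $C$ and $c$ are positive constants that depend only on $d,\kappa,\theta,\gamma,\nu,\lambda$. In particular, they do not depend on $L$ or $m$.

### 3.2 Dissipation over a Cycle

A coarse update disturbs the equilibrium reached on finer levels. Bounding these disturbances level by level loses a factor of $K$. The following deterministic inequality avoids the loss. We write $w_{>k}=\sum_{j>k}w_j$, and similarly for $w_{\ge k}$ and $u_{<k}$.

**Lemma 1 (Nonlinear Strengthened Cauchy–Schwarz).** *Let $F_e\in C^1(\mathbb R)$ satisfy $F_e(0)=0$ and $|F_e'|\le\kappa$, with arbitrary dependence on $e$. For all $u_k,w_k\in S_k$, $0\le k\le K$,*

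$$\Bigl|\sum_k\sum_eF_e(\nabla_ew_{>k})\,\nabla_eu_k\Bigr|\le C\Bigl(\sum_k|w_k|_k^2\Bigr)^{1/2}\Bigl(\sum_k|u_k|_k^2\Bigr)^{1/2}.$$

Applying Lemma 1 to the actual increments of the chain would not suffice, because they do not vanish at equilibrium. We therefore split each increment into a displacement and two noise terms. The displacement is controlled by the entropy dissipated in that step. One noise term is controlled conditionally on the past, and the other conditionally on the future. This leads to our central estimate.

Call the data *regular* if the potentials are smooth with bounded derivatives of every order at least two, and $d\mu/d\pi$ is smooth, bounded away from zero, and bounded together with all its derivatives.

**Lemma 2 (Cyclic Fisher Information Bound).** *Consider heat-bath updates under Assumptions 1 and 3, or Langevin updates under Assumptions 1 and 2. For regular data, the law $\mu'$ obtained from $\mu$ by one descent satisfies*

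$$\mathrm{FI}(\mu'\Vert\pi)\le C\bigl[\mathrm{KL}(\mu\Vert\pi)-\mathrm{KL}(\mu'\Vert\pi)\bigr].$$

Lemma 1 is proved in Appendix A, and Lemma 2 in Appendices B and C. One application of the LSI then gives both theorems below.

### 3.3 Heat-Bath Updates

**Theorem 1 (Heat-Bath MGMC Convergence).** *Under Assumptions 1 and 3, there is $\rho=\rho(d,\kappa,\theta,\gamma,\nu)<1$ such that every heat-bath cycle $P$ satisfies*

$$\mathrm{KL}(\mu P^t\Vert\pi)\le\rho^t\,\mathrm{KL}(\mu\Vert\pi)$$

*for all $L$, all $m$, all initial laws $\mu$ and all integers $t\ge0$.*

**Corollary 1 (No Critical Slowing Down).** *Under the same assumptions, $P$ has norm at most $\sqrt\rho$ on mean-zero functions in $L^2(\pi)$. Every observable in $L^2(\pi)$ has integrated autocorrelation time at most $(1-\sqrt\rho)^{-1}$ cycles.*

**Corollary 2 (Running Time).** *Suppose also that $|V_e'(0)|,|U_x'(0)|\le\kappa$. Starting from independent standard Gaussians, repeated descents reach $\mathrm{KL}\le\varepsilon<1$ in $O(\log(N/\varepsilon))$ cycles. The expected number of arithmetic operations, scalar random draws, and evaluations of single potentials and their derivatives is $O(N\log^2N\,\log(N/\varepsilon))$.*

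### 3.4 Langevin Updates

Beyond the LSI, Theorem 1 uses convexity only to control the conditional law along each hat. A diffusion run for a finite time does not need this control.

**Theorem 2 (Langevin MGMC Convergence).** *Under Assumptions 1 and 2, for every $\lambda>0$ there is $\rho=\rho(d,\kappa,\theta,\gamma,\nu,\lambda)<1$ for which the conclusions of Theorem 1 and Corollary 1 hold for every Langevin cycle.*

**Observations:** Neither theorem is perturbative, since $\kappa/\gamma$ may be any fixed number. One sweep per level suffices. Each level splits into at most $2^d$ classes of hats that do not interact, and the hats in a class can be updated simultaneously. A sub-sampler that evolves $q$ hats at once therefore completes a descent in $O(N/q+\log L)$ calls of fixed duration.

## 4 Examples

Theorem 1 applies to $V(s)=\frac12s^2+a\cos s$ for $|a|<1$, and to $V(s)=\frac12s^2+a\log\cosh s$ for every $a\ge0$, with any boundary values. It also applies to $V_e(s)=\frac12a_es^2$ for arbitrary conductances $a_e\in[\gamma,\kappa]$. For comparison, the single-site heat bath for a homogeneous convex potential in $d=1$ has a relaxation time of order $L^2$ sweeps (Caputo et al., 2022).

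Non-convex examples follow from the even–odd decimation of Cotar & Deuschel (2012).

**Proposition 1 (Non-Convex Potentials).** *For each $d$ and $\kappa_0\ge1$ there is $\varepsilon_0>0$ with the following property. Let $m=0$, $U=0$ and $V_e=V_e^0+g_e$, where*

$$1\le(V_e^0)''\le\kappa_0,\qquad |g_e|,|g_e'|\le\varepsilon_0,\qquad |V_e''|\le\kappa,$$

*and $g_e=0$ on edges with an endpoint outside $\Lambda$. Then Assumption 2 holds with $\gamma=\gamma(d,\kappa_0,\kappa)$.*

For example, Theorem 2 covers the bulk potential $V(s)=\frac12s^2+\varepsilon_0\omega^{-1}\cos(\omega s)$ for every fixed $\omega\ge1$. Its minimal curvature $1-\varepsilon_0\omega$ can be arbitrarily negative.

## 5 Conclusion

**Findings:** MGMC eliminates critical slowing down for uniformly convex gradient fields in every dimension, in the strong sense of KL contraction from every initial law. With Langevin updates, an LSI in the energy norm can replace convexity.

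**Limitations:** The on-site curvature must be $O(\bar m^2)$. This excludes the critical $\phi^4$ model, for which the experiments of Goodman & Sokal (1989) suggest only a constant-factor gain. We do not treat piecewise-constant interpolation, Metropolis updates, or time discretization of (1). The constants have not been optimized.

**Directions for Future Work:** Lemma 5 uses the fact that each potential depends on one scalar difference. A vector-valued version would extend the analysis to lattice elasticity. The low-temperature XY model would also require control of vortices.

# Supplementary Materials

## A Multilevel Estimates

### A.1 Hats and Stable Decomposition

We record three elementary facts.

**(F1)** A hat of level $k$ satisfies $|\nabla_e\psi|\le2^{-kd/2}$ and $c\le\|\nabla\psi\|\le C$. Each edge lies in a closed cell of the level-$k$ grid, so at most $2^d$ hats of that level have $\nabla_e\psi\ne0$.

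**(F2)** For $v\in S_k$, we have $3^{-d}4^k|v|_k^2\le\|v\|^2\le4^k|v|_k^2$. Indeed, unit-height one-dimensional hats with spacing $\ell$ have a tridiagonal Gram matrix, with diagonal $(2\ell^2+1)/(3\ell)$ and off-diagonal $(\ell^2-1)/(6\ell)$. Its spectrum lies in $[\ell/3,\ell]$, and we take tensor products.

**(F3)** For two hats of the same level $k\le K$, we have $|D^2H[\psi,\psi']|\le C$. This follows from (F1), (F2) and $2^k\bar m\le1$. The quantity vanishes if the nodes are at sup-distance greater than $2^k$, because then no site or edge contributes to both hats.

**Lemma 3 (Stable Decomposition).** *There are linear maps $u\mapsto u_k\in S_k$, $0\le k\le K$, with $u=\sum_ku_k$ and $\sum_k|u_k|_k^2\le C\|u\|_A^2$.*

*Proof.* Let $\Pi_k$ be the $\ell^2$-orthogonal projection onto $S_k$, and let $\Delta=\sum_\alpha\Delta_\alpha$ be the Dirichlet Laplacian.

In one dimension, $u$ minus its level-$k$ interpolant vanishes at the nodes and has the same second differences as $u$ between them. The lowest Dirichlet eigenvalue on an interval of length $2^k$ is at least $4^{-k}$. Hence the interpolation error has norm at most $4^k\|\Delta u\|$.

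In $d$ dimensions, $\Pi_k$ is a tensor product of one-dimensional projections. The operators $-\Delta_\alpha$ commute and are nonnegative, so

$$\|u-\Pi_ku\|\le4^k\sum_\alpha\|\Delta_\alpha u\|\le d\,4^k\|\Delta u\|.$$

For $l\in\mathbb Z$, let $u^{(l)}$ be the spectral component of $u$ for $-\Delta$ in $(4^{-l-1},4^{-l}]$. Then

$$2^{-k}\|(I-\Pi_k)u^{(l)}\|\le d\,2^{-k}\min\{1,4^{k-l}\}\|u^{(l)}\|=d\,2^{-|k-l|}\,2^{-l}\|u^{(l)}\|.$$

Young's convolution inequality gives

$$\sum_k4^{-k}\|u-\Pi_ku\|^2\le C\sum_l4^{-l}\|u^{(l)}\|^2\le C\|\nabla u\|^2.$$

Take $u_k=(\Pi_k-\Pi_{k+1})u$ for $k<K$, and $u_K=\Pi_Ku$. We have $\|u_k\|\le\|u-\Pi_{k+1}u\|$ for $k<K$, and $2^{-K}\|u_K\|\le2\bar m\|u\|\le2\|u\|_A$. The claim follows from (F2). ∎

### A.2 Dyadic Estimates

For functions on $\bar\Lambda$ and $0\le l\le J$, let $M_l$ denote averaging over the dyadic cubes $2^ly+\{0,\dots,2^l-1\}^d$. The operators $\Gamma_l=M_l-M_{l+1}$, $0\le l<J$, are mutually orthogonal projections. The zero boundary values give $M_J\nabla_\alpha v=0$, so $\nabla_\alpha v=\sum_l\Gamma_l\nabla_\alpha v$.

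**Lemma 4 (Almost Orthogonality).** *For $v\in S_k$,*

$$\|\Gamma_l\nabla_\alpha v\|\le C\,2^{-|k-l|/2}|v|_k. \tag{2}$$

*Consequently, for any $v_k\in S_k$,*

$$\Bigl\|\nabla\sum_kv_k\Bigr\|^2\le C\sum_k|v_k|_k^2. \tag{3}$$

*Proof.* Write $v=\sum_zc_z\psi_{k,z}$ and $g=\nabla_\alpha v$.

Suppose $l<k$. On a dyadic cube of side $2^k$, the function $g$ is a polynomial. Its first derivatives there are bounded by $C2^{-k}2^{-kd/2}\max|c_z|$, with the maximum over the corners of the corresponding closed cell. Summing over cubes gives

$$\|\Gamma_lg\|\le\|g-M_{l+1}g\|\le C2^{l-k}|v|_k.$$

Suppose $l\ge k$, and let $Q$ be a dyadic cube of side $2^l$. The sum $\sum_Qg$ telescopes to sums of $v$ over two faces, which lie in hyperplanes of the level-$k$ grid. Only hats with nodes on these closed faces contribute. There are at most $C2^{(l-k)(d-1)}$ of them, and each sums to at most $2^{kd/2}$ over a face. By Cauchy–Schwarz,

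$$\|\Gamma_lg\|^2\le\|M_lg\|^2=\sum_Q2^{-ld}\Bigl(\sum_Qg\Bigr)^2\le C\,2^{-ld}\,2^{kd}\,2^{(l-k)(d-1)}|v|_k^2=C2^{k-l}|v|_k^2 .$$

This proves (2). Orthogonality of the $\Gamma_l$ and Young's inequality give (3). ∎

**Lemma 5 (Nonlinear Paraproduct).** *For $x\in\bar\Lambda$, let $F_x\in C^1(\mathbb R)$ satisfy $F_x(0)=0$ and $|F_x'|\le\kappa$. Write $F(p)$ for the function $x\mapsto F_x(p(x))$. Then for every $p:\bar\Lambda\to\mathbb R$,*

$$\sum_l\|\Gamma_lF(M_{l+1}p)\|^2\le43\,\kappa^2\|p\|^2 .$$

*Proof.* Put $a_r(x)=F_x'(r)$ and $p^*=\max_l|M_lp|$. For $q\in\mathbb Z$, let $E_q=\{p^*>2^q\}$.

Let $Q$ be a dyadic cube of side $2^{l+1}$, and let $s$ be the constant value of $M_{l+1}p$ on $Q$. The operator $\Gamma_l$ acts separately on each such cube. Therefore, on $Q$,

$$\Gamma_lF(M_{l+1}p)=\int_0^s\Gamma_la_r\,dr.$$

This vanishes if $s=0$. Otherwise choose $q$ with $2^q<|s|\le2^{q+1}$. Then $Q\subset E_q$, so $\Gamma_la_r=\Gamma_l(a_r\mathbf 1_{E_q})$ on $Q$. Cauchy–Schwarz gives, on $Q$,

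$$|\Gamma_lF(M_{l+1}p)|^2\le2^{q+1}\int_{|r|\le2^{q+1}}|\Gamma_l(a_r\mathbf 1_{E_q})|^2\,dr .$$

Bound the right side by its sum over all $q$, and then sum over $x$ and $l$. Bessel's inequality gives $\sum_l\|\Gamma_l(a_r\mathbf 1_{E_q})\|^2\le\kappa^2|E_q|$. The total is therefore at most

$$8\kappa^2\sum_q4^q|E_q|\le\tfrac{32}{3}\kappa^2\|p^*\|^2.$$

Doob's inequality $\|p^*\|\le2\|p\|$ finishes the proof. ∎

### A.3 Proof of Lemma 1

It suffices to treat the edges in one direction $\alpha$. Put

$$p=\nabla_\alpha\sum_jw_j,\qquad p_k=\nabla_\alpha w_{>k},\qquad \Omega_k=\sum_j2^{-|j-k|/4}|w_j|_j .$$

By (3) and Young's inequality,

$$\|p\|^2+\sum_k\Omega_k^2\le C\sum_j|w_j|_j^2. \tag{4}$$

By (2), we have $\|\Gamma_lp\|\le C\Omega_l$ and

$$\|p_k-M_{k+1}p\|\le\sum_{j>k}\sum_{l\le k}\|\Gamma_l\nabla_\alpha w_j\|+\sum_{j\le k}\sum_{l>k}\|\Gamma_l\nabla_\alpha w_j\|\le C\Omega_k .$$

Also $\Omega_j\le2^{|j-k|/4}\Omega_k$. Adding the terms $\Gamma_jp$ with $j$ between $k$ and $l$ gives

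$$\|p_k-M_{l+1}p\|\le C2^{|k-l|/4}\Omega_k.$$

Now expand $\nabla_\alpha u_k$ in the $\Gamma_l$, and use (2) and the Lipschitz bound on $F$:

$$
\begin{aligned}
|\langle F(p_k),\nabla_\alpha u_k\rangle|
&\le\sum_l\|\Gamma_lF(p_k)\|\,\|\Gamma_l\nabla_\alpha u_k\|\\
&\le C|u_k|_k\sum_l2^{-|k-l|/2}\Bigl(\|\Gamma_lF(M_{l+1}p)\|+2^{|k-l|/4}\Omega_k\Bigr).
\end{aligned}
$$

Sum over $k$. Young's inequality, Lemma 5 and (4) give the result. ∎

## B Analysis of a Single Update

Number the updates of the descent $i=1,\dots,n$. Update $i$ uses the hat $\psi_i$, whose level $k(i)$ is nondecreasing in $i$. Let $X_i$ be the state after update $i$, with law $\mu_i=f_i\pi$, where $\mu_0=\mu$. Define

$$s_i=D\log f_i,\qquad \delta_i=\mathrm{KL}(\mu_{i-1}\Vert\pi)-\mathrm{KL}(\mu_i\Vert\pi).$$

For heat-bath updates, set $\lambda=1$.

**Lemma 6 (Displacement and Noise).** *Assume the hypotheses of Lemma 2. For $r\in[0,\lambda]$ there are random variables $Y_i(r)\in\mathbb R^\Lambda$ and $b_i(r),\eta_i^\pm(r)\in\mathbb R$, determined by the trajectory during update $i$, with $Y_i(0)=X_{i-1}$. There are also $\sigma$-fields $\mathcal G_i(r)$, increasing lexicographically in $(i,r)$, such that $b_i(r)$ is $\mathcal G_i(r)$-measurable. Each $s_i$ is bounded, and:*

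**(a)** $\displaystyle s_i(X_i)=\mathbb E\Bigl[s_{i-1}(X_{i-1})+\int_0^\lambda b_i(r)\,D^2H(Y_i(r))\psi_i\,dr\Bigm|X_i\Bigr]$;

**(b)** $\displaystyle \mathbb E\int_0^\lambda b_i(r)^2dr+\mathbb E\langle s_i(X_i),\psi_i\rangle^2\le C\delta_i$;

**(c)** $\displaystyle X_i-Y_i(r)=\Bigl(\int_r^\lambda b_i+\eta_i^+(r)+\eta_i^-(r)\Bigr)\psi_i$;

**(d)** $\mathbb E[\eta_i^+(r)^2\mid\mathcal G_i(r)]\le C$ *and* $\mathbb E[\eta_i^-(r)^2\mid X_i]\le C$.

We write $\psi=\psi_i$ in the two proofs below.

### B.1 Heat-Bath Updates

Write $\phi=y+t\psi$ with $y\perp\psi$. Let $\mu_y$ and $\pi_y$ be the conditional laws of $t$ under $\mu_{i-1}$ and $\pi$. By Assumption 3 and (F1), the potential of $\pi_y$ has second derivative at least $c$.

Write $X_{i-1}=y+t\psi$ and $X_i=y+t'\psi$. Let $\tilde t$ be the image of $t$ under the increasing map that transports $\mu_y$ to $\pi_y$, and let $\bar t$ be the mean of $\pi_y$. Set

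$$b_i(r)=b=\tilde t-t,\qquad Y_i(r)=X_{i-1}+rb\psi,\qquad \eta_i^+=t'-\bar t,\qquad \eta_i^-=\bar t-\tilde t,$$

and $\mathcal G_i(r)=\sigma(X_0,\dots,X_{i-1})$. Property (c) is immediate.

Given $\mathcal G_i(r)$, the variable $t'$ has law $\pi_y$. Given $y$, it is independent of $t$, so $\tilde t$ has law $\pi_y$ given $X_i$. Property (d) follows from (E1) and (E2).

The update preserves the law of $y$, so the chain rule gives $\delta_i=\mathbb E\,\mathrm{KL}(\mu_y\Vert\pi_y)$. The increasing map is optimal for $W_2$, and (E2) gives $\mathbb Eb^2\le C\delta_i$. The new density

$$f_i(\phi)=\frac{\int f_{i-1}(\phi+\tau\psi)\,e^{-H(\phi+\tau\psi)}d\tau}{\int e^{-H(\phi+\tau\psi)}d\tau}$$

is constant along $\psi$. Hence $\langle s_i,\psi\rangle=0$, which proves (b).

Differentiating under the integrals gives

$$Df_i=\int Df_{i-1}\,d\pi_y-\mathrm{Cov}_{\pi_y}(f_{i-1},DH).$$

Since $DH$ is Lipschitz, induction shows that each $f_i$ is $C^1$, bounded above and away from zero, with bounded gradient. Dividing by $f_i$,

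$$
\begin{aligned}
s_i(X_i)&=\int s_{i-1}\,d\mu_y+\int DH\,d\pi_y-\int DH\,d\mu_y\\
&=\mathbb E\bigl[s_{i-1}(X_{i-1})+DH(Y_i(1))-DH(Y_i(0))\bigm|y\bigr].
\end{aligned}
$$

The integrand is a function of $X_{i-1}$, so conditioning on $y$ is the same as conditioning on $X_i$. The fundamental theorem of calculus gives (a). ∎

### B.2 Langevin Updates

Let $Y(r)=Y_i(r)$ solve (1) from $X_{i-1}$, and let $\mathcal G_i(r)$ be the history of the chain up to that moment. Let $T_r$ be the semigroup of (1), with generator $\mathcal L=\partial_\psi^2-(\partial_\psi H)\partial_\psi$.

By reversibility, $Y(r)$ has density $g_r=T_rf_{i-1}$ relative to $\pi$. The drift is smooth with bounded derivatives. Hence $g_r$ stays bounded away from zero, and bounded together with all its spatial derivatives. Set

$$b_i(r)=-\partial_\psi\log g_r(Y(r)).$$

*Property (a).* Differentiating $\partial_rg_r=\mathcal Lg_r$ gives $\partial_rDg_r=\mathcal LDg_r-(\partial_\psi g_r)D^2H\psi$. By Duhamel's formula, for $0\le\tau\le\lambda$,

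$$Dg_\lambda=T_{\lambda-\tau}Dg_\tau-\int_\tau^\lambda T_{\lambda-r}\bigl[(\partial_\psi g_r)D^2H\psi\bigr]dr .$$

Reversibility also gives $\mathbb E[h(Y(r))\mid Y(\lambda)]=\bigl(T_{\lambda-r}(g_rh)/g_\lambda\bigr)(Y(\lambda))$ for bounded $h$. Dividing the last display by $g_\lambda$ therefore yields

$$s_i(X_i)=\mathbb E\Bigl[D\log g_\tau(Y(\tau))+\int_\tau^\lambda b_i(r)D^2H(Y(r))\psi\,dr\Bigm|X_i\Bigr]. \tag{5}$$

The case $\tau=0$ is (a).

*Property (b).* De Bruijn's identity for (1) reads $\delta_i=\mathbb E\int_0^\lambda b_i^2$. Pair (5) with $\psi$ and use (F3) to get

$$\|\langle s_i(X_i),\psi\rangle\|_{L^2}\le\|b_i(\tau)\|_{L^2}+C\sqrt{\delta_i}.$$

Averaging over $\tau\in[0,\lambda]$ proves (b).

*Properties (c) and (d).* If the diffusion starts from $\pi$, the reversed path $\hat Y(t)=Y(\lambda-t)$ solves (1) with a Brownian motion $\hat W$ in its own filtration. Starting from $\mu_{i-1}$ instead multiplies the path measure by $f_{i-1}(\hat Y(\lambda))$. The associated density process is $g_{\lambda-t}(\hat Y(t))$, and its stochastic logarithm has differential $-\sqrt2\,b_i(\lambda-t)\,d\hat W_t$. By Girsanov's theorem,

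$$Y(r)-Y(\lambda)=\Bigl(-\int_r^\lambda\partial_\psi H(Y)-2\int_r^\lambda b_i+\sqrt2\,\bar W_{\lambda-r}\Bigr)\psi .$$

Here $\bar W$ is a Brownian motion in the reversed filtration, so it is independent of $\hat Y(0)=X_i$. The forward equation is

$$Y(\lambda)-Y(r)=\Bigl(-\int_r^\lambda\partial_\psi H(Y)+\sqrt2\,(W_\lambda-W_r)\Bigr)\psi .$$

Half the difference of these two identities is (c), with

$$\eta_i^+(r)=(W_\lambda-W_r)/\sqrt2,\qquad \eta_i^-(r)=-\bar W_{\lambda-r}/\sqrt2 .$$

Both conditional second moments in (d) are at most $\lambda/2$. ∎

## C Proofs of Lemma 2 and the Theorems

### C.1 Proof of Lemma 2

Put $\delta=\sum_i\delta_i$ and $u=A^{-1}s_n(X_n)$. Then

$$\mathcal I:=\mathrm{FI}(\mu_n\Vert\pi)=\mathbb E\langle s_n(X_n),u\rangle=\mathbb E\|u\|_A^2<\infty .$$

It suffices to prove that $\mathcal I\le C\sqrt{\mathcal I\delta}$.

Decompose $u=\sum_ku_k$ by Lemma 3, and write $u_k=\sum_{k(j)=k}c_j\psi_j$. If a hat is visited several times, assign its coefficient to the first visit and zero to the others. The $c_j$ are functions of $X_n$. With $B_i=\int_0^\lambda|b_i|$, Lemmas 3 and 6(b) give

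$$\mathbb E\sum_jc_j^2\le C\mathcal I,\qquad \mathbb E\sum_iB_i^2\le C\delta. \tag{6}$$

By the Markov property, Lemma 6(a) remains true when we condition on $(X_i,X_n)$. Condition it on $X_n$, sum over $i>j$, pair the result with $c_j\psi_j$, and sum over $j$. This gives

$$\mathcal I=\mathbb E\sum_jc_j\langle s_j(X_j),\psi_j\rangle+\mathbb E\sum_{j<i}c_j\int_0^\lambda b_i(r)\,D^2H(Y_i(r))[\psi_i,\psi_j]\,dr. \tag{7}$$

**Step 1: terms within one level.** The first sum in (7) is at most $C\sqrt{\mathcal I\delta}$ by Lemma 6(b).

In the second sum, consider the pairs with $k(i)=k(j)$. By (F3), each contributes at most $C\,\mathbb E[B_i|c_j|]$, and each index has at most $3^d\nu$ partners with a nonzero contribution. By (6), these pairs total at most $C\sqrt{\mathcal I\delta}$.

**Step 2: on-site terms across levels.** Let $\bar w_k=\sum_{k(i)=k}B_i\psi_i$. Hats are nonnegative. By (F2), the contribution of the $U_x$ to the remaining pairs is therefore at most

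$$\kappa\bar m^2\,\mathbb E\sum_{l<k\le K}\|\bar w_k\|\,\|u_l\|\le\kappa\,\mathbb E\sum_{l<k\le K}2^{k-K}2^{l-K}|\bar w_k|_k|u_l|_l\le C\sqrt{\mathcal I\delta}.$$

What is left of (7) is $\mathbb E\,\mathcal T(Y)$, where

$$\mathcal T(Y)=\sum_i\int_0^\lambda b_i(r)\sum_eV_e''(\nabla_eY_i(r))\,\nabla_e\psi_i\,\nabla_eu_{<k(i)}\,dr .$$

**Step 3: the path without noise.** Define

$$Z_i(r)=X_n-\psi_i\int_r^\lambda b_i-\sum_{q>i}\psi_q\int_0^\lambda b_q,\qquad w_k=\sum_{k(i)=k}\psi_i\int_0^\lambda b_i .$$

Let $\mathcal T(Z)$ be the expression above with $Z_i(r)$ in place of $Y_i(r)$ inside $V_e''$.

We have $\partial_rZ_i=b_i\psi_i$ and $Z_i(\lambda)=Z_{i+1}(0)$. The integrals therefore telescope within each level:

$$\sum_{k(i)=k}\int_0^\lambda b_i\,V_e''(\nabla_eZ_i)\,\nabla_e\psi_i\,dr=V_e'\bigl(\nabla_e(X_n-w_{>k})\bigr)-V_e'\bigl(\nabla_e(X_n-w_{\ge k})\bigr).$$

They telescope again when we collect the coefficient of $\nabla_eu_l$ by summing over $k>l$. Thus

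$$\mathcal T(Z)=\sum_l\sum_eF_e(\nabla_ew_{>l})\,\nabla_eu_l,\qquad F_e(s)=V_e'(\nabla_eX_n)-V_e'(\nabla_eX_n-s).$$

For every realization, $F_e(0)=0$ and $|F_e'|\le\kappa$. Moreover, $\sum_k|w_k|_k^2\le\nu\sum_iB_i^2$. Applying Lemma 1 pathwise and then (6) gives $\mathbb E|\mathcal T(Z)|\le C\sqrt{\mathcal I\delta}$.

**Step 4: the noise.** By Lemma 6(c), $Z_i(r)-Y_i(r)=R_i^+(r)+R_i^-(r)$, where

$$R_i^\pm(r)=\eta_i^\pm(r)\psi_i+\sum_{q>i}\eta_q^\pm(0)\psi_q .$$

Fix $i$, $r$ and an edge $e$, and let $k=k(i)$. All updates $q\ge i$ have level at least $k$, so (F1) gives

$$\sum_{q\ge i}|\nabla_e\psi_q|\le C2^{-kd/2}.$$

By Lemma 6(d), each $\eta^+$ term in $R_i^+(r)$ has second moment at most $C$ given $\mathcal G_i(r)$. By Lemma 6(d) and the Markov property, each $\eta^-$ term has second moment at most $C$ given $X_n$. The conditional Minkowski and Jensen inequalities yield

$$\mathbb E\bigl[|\nabla_eR_i^+(r)|^{2\theta}\bigm|\mathcal G_i(r)\bigr]\le C2^{-kd\theta},\qquad \mathbb E\bigl[|\nabla_eR_i^-(r)|^{2\theta}\bigm|X_n\bigr]\le C2^{-kd\theta}.$$

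Recall that $b_i(r)$ is $\mathcal G_i(r)$-measurable and that $u_{<k}$ is a function of $X_n$. Apply Cauchy–Schwarz, grouping $R^+$ with $b_i(r)$ and $R^-$ with $u_{<k}$. For either sign,

$$\mathbb E\bigl[|b_i(r)|\,|\nabla_eR_i^\pm(r)|^\theta\,|\nabla_eu_{<k}|\bigr]\le C2^{-kd\theta/2}\,\|b_i(r)\|_{L^2}\,\|\nabla_eu_{<k}\|_{L^2}.$$

The Hölder bound on $V_e''$ and Lemma 6(b) now give

$$\mathbb E|\mathcal T(Y)-\mathcal T(Z)|\le C\sum_k2^{-kd\theta/2}\sum_e\Bigl(\sum_{k(i)=k}\sqrt{\delta_i}\,|\nabla_e\psi_i|\Bigr)\|\nabla_eu_{<k}\|_{L^2}.$$

By (F1), the expression in parentheses has $\ell^2$ norm over $e$ at most $C\sqrt\delta$. By (3) and (6), $\sum_e\|\nabla_eu_{<k}\|_{L^2}^2\le C\mathcal I$. The sum over $k$ is geometric, so the right side is at most $C\sqrt{\mathcal I\delta}$.

Steps 1–4 bound every term of (7), and hence $\mathcal I\le C\delta$. ∎

### C.2 Proofs of Theorems 1 and 2

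For regular data, Lemma 2 and the LSI give

$$\mathrm{KL}(\mu'\Vert\pi)\le C\bigl[\mathrm{KL}(\mu\Vert\pi)-\mathrm{KL}(\mu'\Vert\pi)\bigr].$$

The descent therefore contracts KL-divergence by $\rho=C/(1+C)$.

Any density of finite entropy is an $L^1(\pi)$ limit of regular densities whose entropies converge to its own. These are obtained by truncating, mollifying, adding a small constant and normalizing. Lower semicontinuity of KL-divergence extends the contraction to all $\mu$.

For general potentials, convolve each one with a symmetric, compactly supported mollifier. Assumptions 1 and 3 are preserved. For fixed $L$, both $H$ and $DH$ are approximated uniformly, so by (E3) Assumption 2 eventually holds with $\gamma/2$. The update kernels converge uniformly in total variation, directly for the heat bath and by Girsanov's theorem for (1). Lower semicontinuity again passes the contraction to the limit.

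Finally, the rest of a cycle preserves $\pi$, so it cannot increase KL-divergence. Iterating proves the KL bound in both theorems. ∎

### C.3 Proofs of the Corollaries

*Corollary 1, for both types of update.* Apply the contraction to $(1+\epsilon g)\pi$, with $g$ bounded and of mean zero, and let $\epsilon\to0$. This gives $\|P^*g\|_{L^2(\pi)}^2\le\rho\|g\|_{L^2(\pi)}^2$. Density and duality give the norm bound for $P$. Autocorrelations at lag $t$ are then at most $\rho^{t/2}$ in absolute value, and we sum over $t$. ∎

*Corollary 2.* For the standard Gaussian law $\mu$, the LSI and $A^{-1}\preceq L^2I$ give

$$\mathrm{KL}(\mu\Vert\pi)\le CL^2\,\mathbb E_\mu\|DH(\phi)-\phi\|^2\le CN^3.$$

Theorem 1 then gives the number of cycles.

A heat-bath update at level $k\le K$ samples from the density proportional to $e^{-h}$, where $h(t)=H(X_{i-1}+t\psi_i)-H(X_{i-1})$ and $c\le h''\le C$. One evaluation of $h$ or $h'$ costs $O(2^{kd})$.

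Gradient descent finds $t_0$ with $|h'(t_0)|\le1$ in $O(\log(2+|h'(0)|))$ steps. The lower bound

$$h(t)\ge h(t_0)+h'(t_0)(t-t_0)+\tfrac c2(t-t_0)^2$$

then provides a Gaussian rejection sampler with acceptance probability bounded below.

In the notation of Appendix B.1, $|h'(0)|\le|h'(b)|+C|b|$. Integration by parts under $\pi_y$ gives $\mathbb Eh'(b)^2=\mathbb Eh''(b)\le C$. Thus $\mathbb Eh'(0)^2\le C(1+\delta_i)\le CN^3$.

An update therefore has expected cost $O(2^{kd}\log N)$. Level $k$ has at most $N2^{-kd}$ hats, so a descent has expected cost $O(N\log^2N)$. ∎

## D Proof of Proposition 1

Take $\varepsilon_0\le1$. Call a site even or odd according to the parity of its coordinate sum. Let $\chi$ be the restriction of $\phi$ to the odd sites of $\Lambda$. Let $\hat\chi$ be its extension that assigns to each even site of $\Lambda$ the average over its $2d$ neighbors.

Then $\phi=\hat\chi+\zeta$, with $\zeta$ supported on even sites. Since $\hat\chi$ is harmonic at those sites,

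$$\|\nabla\phi\|^2=\|\nabla\hat\chi\|^2+2d\,\|\zeta\|^2 .$$

The splitting is thus orthogonal for $\|\cdot\|_A$, and the mixed Hessian of $H$ has norm at most $\kappa$. We verify the other two hypotheses of (E4).

**Conditional laws.** Given $\chi$, the values at even sites are independent. The value at $x$ has law

$$\nu_x(dt)\propto\exp\Bigl(-\sum_{y\sim x}V_{xy}(t-\phi(y))\Bigr)dt,$$

where $V_{xy}(s)=V_e(\pm s)$ according to the orientation of the edge.

Without the $g_e$, this potential has second derivative in $[2d,2d\kappa_0]$. Its variance then lies in $[(2d\kappa_0)^{-1},(2d)^{-1}]$, by the Cramér–Rao inequality and (E2). The $g_e$ change the density by a factor between $e^{-4d}$ and $e^{4d}$. Hence the variance $\sigma^2$ of $\nu_x$ is bounded above and below by positive constants depending only on $d$ and $\kappa_0$. By (E1) and (E3), the conditional law of $\zeta$ satisfies an LSI with a constant depending only on $d$.

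**Marginal law.** The potential of $\chi$ is the sum of two kinds of terms. The first are the uniformly convex potentials on edges joining odd sites of $\Lambda$ to the boundary. The second, one for each even $x\in\Lambda$, are

$$G_x=-\log\int\exp\Bigl(-\sum_{y\sim x}V_{xy}(t-\phi(y))\Bigr)dt .$$

Regard $G_x$ as a function of its $2d$ neighboring values. For $y\ne z$, its mixed derivative is $-a_{yz}$, where

$$a_{yz}=\mathrm{Cov}_{\nu_x}\bigl(V_{xy}'(t-\phi(y)),\,V_{xz}'(t-\phi(z))\bigr).$$

Adding a constant to all arguments leaves $G_x$ unchanged, so its Hessian has zero row sums. Therefore

$$D^2G_x[v,v]=\sum_{\{y,z\}}a_{yz}\,(v(y)-v(z))^2 .$$

Two functions of $t$ with slopes in $[1,\kappa_0]$ have covariance at least $\sigma^2$, and each has standard deviation at most $\kappa_0\sigma$. Since $|g_e'|\le\varepsilon_0$,

$$a_{yz}\ge\sigma^2-2\kappa_0\sigma\varepsilon_0-\varepsilon_0^2\ge\sigma^2/2$$

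once $\varepsilon_0$ is small in terms of $d$ and $\kappa_0$.

Finally, $(\hat v(x)-v(y))^2\le\max_{z\sim x}(v(z)-v(y))^2$ for each neighbor $y$ of $x$. The Hessian of the marginal potential in direction $v$ is therefore at least $c\|\nabla\hat v\|^2$. By (E1) the marginal satisfies an LSI, and (E4) completes the proof. ∎
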